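\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bone}{{\bm 1}}
\newcommand{\tF}{{\rm F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Dall}{\mathcal{D}_{\rm all}}
\newcommand{\Dpair}{\mathcal{D}_{\rm pair}}
\newcommand{\Llip}{\mathcal{L}^*_{\rm Lip}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Global Optimization of Wide Norm-Constrained Deep ReLU Networks Using Spectrally Weighted Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auxiliary variables split the training of a deep network into shallow problems. We give a model in which solving the shallow problems solves the deep one globally. The task is to fit $N$ arbitrary bounded samples by a ReLU network of depth $L$ whose spectral norms have product at most $R$. We modify the self-adaptive weighted penalty model of Liu, Gu and Ng by using spectral norms in its weights and by pinning $N$ rows of each auxiliary variable. At width $N^2$, this model is equivalent to a convex program, and every layerwise minimizer is global. From any initial point, exact layerwise minimization comes within $O(\epsilon)$ of the best admissible depth-$L$ network of any width in polynomially many sweeps. Each step is a problem with one hidden layer, for which we do not claim an efficient solver. When $L\geq1+25N^2R^4\epsilon^{-6}$, however, the steps can be replaced by semidefinite programs of polynomial size, and the result is within $O(\epsilon)$ of the best $R$-Lipschitz map. The proof also shows that ReLU networks whose weight matrices have spectral norm at most one approximate every $1$-Lipschitz map uniformly on compact sets.
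\end{abstract}

\section{Introduction}

Given samples $\{(x_n,y_n)\}_{n=1}^N$, least squares learning seeks a neural network $\phi$ that solves
\begin{equation}\label{intro}
\min_\phi\ \frac1N\sum_{n=1}^N\|\phi(x_n)-y_n\|^2 .
\end{equation}
This problem is non-convex for two reasons: each neuron is nonlinear, and the layers are composed with one another.

The method of auxiliary variables \cite{CPW,Taylor} is aimed at the second reason. It treats the hidden activations as free variables, penalizes their mismatch with the weights, and optimizes one layer at a time. Liu, Gu and Ng \cite{LGN} observed that a small penalized loss need not give a small value of \eqref{intro}. They restored this consistency by weighting each penalty with the product of the squared Frobenius norms of the later weight matrices. The idea has since been applied to second-order PDEs \cite{LG} and to the cross-entropy loss \cite{LNG}. Splitting methods with orthogonal weights are studied in \cite{WX}.

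Consistency leaves open whether optimizing one layer at a time leads to a global minimum. General convergence results, such as \cite{Zeng}, reach critical points only. Akiyama \cite{Akiyama} proves convergence to zero loss when the inputs are linearly independent, so that $N$ is at most the input dimension. That result uses a prescribed initialization, and either a strictly increasing activation or skip connections.

For wide networks, the question is most meaningful under a norm constraint. Without one, a linear solve in the last layer interpolates the data as soon as the last hidden features have rank $N$. An unconstrained fit can also be irregular, and \cite{LGN} reports a spike between training points. We therefore require the product of the spectral norms of the weight matrices to be at most $R$. This makes the network $R$-Lipschitz. The optimal loss can then depend on the depth, however large the width is.

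This work shows that, for the constrained problem and sufficient width, layer separation removes all the non-convexity caused by composition. Two changes to the model of \cite{LGN} are used. First, spectral norms replace Frobenius norms. After the weights are eliminated, the loss is then jointly convex in the Gram matrices of all layers. Second, $N$ rows of each auxiliary variable are pinned to $\delta I$, with $\delta>0$ arbitrarily small. This makes the convex function differentiable, so that optimality in each layer implies global optimality. The non-convexity of the individual neuron remains inside the layer problems. At large depth it can be avoided too, because a fixed list of simple neurons suffices.

Convex formulations are well established for one hidden layer \cite{Bengio,Bach,PE,PBY}. For deeper networks, Haeffele and Vidal \cite{HV} treat sums of parallel subnetworks, and their optimality test ranges over entire subnetworks. Aslan et al.\ \cite{Aslan} obtain convex relaxations in the kernel matrices of the hidden layers. Fang et al.\ \cite{Fang} obtain convexity for infinitely wide networks with suitable regularizers. Closest to our reformulation is the work of Jacot et al.\ \cite{Jacot}, from which we take the cone of pairs of Gram matrices and the Carath\'eodory bound on the width. Their objective, which comes from weight decay, is not convex on that cone. In approximation theory, Anil et al.\ \cite{Anil} proved that GroupSort networks are universal under $\infty$-norm constraints and asked about spectral norm constraints. Limitations of norm-constrained ReLU networks are discussed in \cite{Anil,Neumayer}, and scalar $1$-Lipschitz residual networks are treated in \cite{Murari}.

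\subsection{Contributions}
The results concern fully-connected ReLU networks under the above constraint, with inputs and labels in the unit ball.
\begin{itemize}
\item We formulate a consistent model with auxiliary variables. At every depth and every width $M\geq N^2$, it is equivalent to a convex program, and all its layerwise minimizers are global (Theorems \ref{thm:consistent}--\ref{thm:landscape}).
\item For $M\geq N^2$, exact layerwise minimization converges to the global minimum value from every initial point. The error after $k$ sweeps is $O(1/k)$, with an explicit constant that is polynomial in the depth (Theorem \ref{thm:rate} and Corollary \ref{cor:true}).
\item For $M\geq N^2$ and $L\geq1+25N^2R^4\epsilon^{-6}$, polynomially many semidefinite programs suffice to compete, up to $O(\epsilon)$, with admissible networks of all widths and depths (Theorem \ref{thm:sdp}).
\item ReLU networks with spectral norms at most one are dense in the vector-valued $1$-Lipschitz maps on a compact set (Corollary \ref{cor:universal}). This fails at bounded depth (Proposition \ref{prop:depth}).
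\end{itemize}
Table \ref{tab} lists the models. The theorems do not cover narrow networks, or the Frobenius weights and closed-form updates of \cite{LGN}.

\begin{table}[h]\small\centering
\begin{tabular}{lll}
\toprule
Model & Formulation & Comments\\\midrule
Constrained least squares & Eq.~\eqref{LS} & can have spurious layerwise minimizers at any width\\
Self-adaptive weighted penalty & Eq.~\eqref{SAPM} & proposed and proved consistent in \cite{LGN}\\
Pinned spectral penalty & Eq.~\eqref{PSM} & consistent; layerwise minimizers are global if $M\geq N^2$\\
\bottomrule
\end{tabular}
\caption{\em The three models.}\label{tab}
\end{table}

\subsection{Organization}
Section \ref{sec:model} defines the model and proves its consistency. Section \ref{sec:convex} establishes convexity, global optimality and the convergence rate. Section \ref{sec:deep} treats large depth. Section \ref{sec:conclusion} discusses what remains open.

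\section{Fully-connected Neural Networks}\label{sec:model}

\subsection{Least Squares Problems}
Let $N,L\geq2$ and $R>0$. The data are $X=[x_1\ \cdots\ x_N]\in\R^{d\times N}$ and $Y=[y_1\ \cdots\ y_N]\in\R^{m\times N}$, with $\|x_n\|\leq1$ and $\|y_n\|\leq1$. Vector norms are Euclidean, $\|\cdot\|_2$ is the spectral norm, and $\langle U,V\rangle=\tr(U^\top V)$. The activation $\sigma(t)=\max\{t,0\}$ acts entrywise. A network of depth $L$ is
\[
\phi(x)=W_L\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L ,
\]
and it acts on matrices column by column. The problem is
\begin{equation}\label{LS}
\min_{W_l,b_l}\ \cL(\phi):=\frac1N\|\phi(X)-Y\|_\tF^2\qquad\text{s.t.}\quad\prod_{l=1}^L\|W_l\|_2\leq R .
\end{equation}
Networks that satisfy the constraint are \emph{admissible}. We write $\cL_L^*$ for the infimum in \eqref{LS} over \emph{all widths}. We also define
\begin{equation}\label{Lip}
\Llip:=\min\Big\{\frac1N\|\hat Y-Y\|_\tF^2:\ \|\hat y_i-\hat y_j\|\leq R\|x_i-x_j\|\ \text{ for all }i,j\Big\}.
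\end{equation}
This is a lower bound for the loss of every $R$-Lipschitz map. Hence $\Llip\leq\cL_L^*\leq1$ for all $L$.

A network is \emph{contractive} if $\|W_l\|_2\leq1$ for every $l$. By the positive homogeneity of $\sigma$, the admissible networks compute exactly the maps $x\mapsto\psi(Rx)$ with $\psi$ contractive and of the same size. If some $W_l$ vanishes, the map is constant and the same statement holds.

\subsection{Models with Auxiliary Variables}
The model of \cite{LGN} has auxiliary variables $a_1,\dots,a_{L-1}\in\R^{M\times N}$. With $A_1=X$, $A_l=\sigma(a_{l-1})$ for $l\geq2$, and $a_L=Y$, its loss is
\begin{equation}\label{SAPM}
\cL_{\rm S}=\frac1N\sum_{l=1}^L\beta_l\,\omega_l\,\|W_lA_l+b_l\Bone^\top-a_l\|_\tF^2,\qquad\omega_l=\prod_{j>l}\|W_j\|_\tF^2 .
\end{equation}
Here $\Bone$ is the all-one vector, $\beta_l>0$ are constants, and $\beta_L=1$. We use the notation
\[
\kappa=\sum_{l=1}^L\beta_l^{-1},\qquad\bar\beta=\sum_{l=1}^L\beta_l .
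\]

\subsection{Spectrally Weighted Auxiliary Variables}
Replace $\omega_l$ by $\prod_{j>l}\|W_j\|_2^2$. The loss \eqref{SAPM} is unchanged when $(W_l,b_l,a_l)$ is multiplied by $t>0$ and $W_{l+1}$ is divided by $t$. For nonzero weights, such rescalings give $\|W_l\|_2=1$ for $l\geq2$. Then every $\omega_l$ equals one, and admissibility reads $\|W_1\|_2\leq R$. Conversely, $\|W_l\|_2\leq1$ for $l\geq2$ implies $\omega_l\leq1$. We therefore work with contractive weights and unit $\omega_l$, and move the factor $R$ to the input.

Next, fix $\delta>0$ and a width $M>N$, and pin $N$ rows in every layer:
\[
A_1=\begin{bmatrix}RX\\ \delta I\end{bmatrix},\qquad
a_l=\begin{bmatrix}z_l\\ \delta I\end{bmatrix},\quad A_{l+1}=\sigma(a_l)\quad(1\leq l<L),\qquad
a_L=\begin{bmatrix}Y\\ \delta I\end{bmatrix}.
\]
Only $z_l\in\R^{(M-N)\times N}$ is free. The \emph{pinned spectral penalty model} is
\begin{equation}\label{PSM}
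\min_{W_l,b_l,z_l}\ \cL_\delta:=\frac1N\sum_{l=1}^L\beta_l\|W_lA_l+b_l\Bone^\top-a_l\|_\tF^2\qquad\text{s.t.}\quad\|W_l\|_2\leq1\ \text{ for all }l .
\end{equation}
Its weights define a contractive network $\psi:\R^{d+N}\to\R^{m+N}$. The \emph{associated network} $\phi(x)$ consists of the first $m$ outputs of $\psi(Rx,0)$. It is an ordinary admissible network of depth $L$ and width $M$.

\begin{theorem}\label{thm:consistent}
At every feasible point of \eqref{PSM}, the associated network satisfies
\[
\sqrt{\cL(\phi)}\leq\sqrt{\kappa\,\cL_\delta}+\delta .
\]
\end{theorem}

\begin{proof}
Let $r_l=W_lA_l+b_l\Bone^\top-a_l$. Both $\sigma$ and the $W_l$ are $1$-Lipschitz. Telescoping over the layers as in \cite{LGN}, and then applying the Cauchy--Schwarz inequality, gives
\begin{equation}\label{residuals}
\|\psi(A_1)-a_L\|_\tF\leq\sum_{l=1}^L\|r_l\|_\tF\leq\sqrt{N\kappa\,\cL_\delta}.
\end{equation}
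Setting the last $N$ rows of $A_1$ to zero moves each input column by $\delta$. Hence it moves each output column by at most $\delta$. Keeping the first $m$ output rows proves the claim.
\end{proof}

\section{Convexity and Global Optimality}\label{sec:convex}

\subsection{Elimination of the Weights}
Fix $\Pi\in\R^{N\times(N-1)}$ whose columns are an orthonormal basis of $\Bone^\perp$. For a matrix $u$ with $N$ columns, its centered Gram matrix is
\[
G(u):=\Pi^\top u^\top u\,\Pi .
\]
It is additive over the rows of $u$, it does not change when a constant is added to a row, and $G(\delta I)=\delta^2I$. In terms of the columns $u_i$, we have $\tr G(u)=\frac1{2N}\sum_{i,j}\|u_i-u_j\|^2$. Therefore
\begin{equation}\label{tracesigma}
\tr G(\sigma(u))\leq\tr G(u).
\end{equation}
We will repeatedly use the elementary equivalence
\begin{equation}\label{douglas}
u=Ww+b\Bone^\top\ \text{ for some }b\text{ and some }\|W\|_2\leq1\quad\Longleftrightarrow\quad G(u)\preceq G(w).
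\end{equation}
The forward implication is immediate. For the converse, $w\Pi\xi\mapsto u\Pi\xi$ is a well-defined contraction on the range of $w\Pi$. Extend it by zero on the orthogonal complement to obtain $W$. Then $(u-Ww)\Pi=0$, so $u-Ww$ has constant rows.

The condition in \eqref{douglas} is convex in the two Gram matrices. The corresponding condition for $\|W\|_\tF\leq1$ is not. For $N\geq3$ it holds when both Gram matrices equal $e_1e_1^\top$, or both equal $e_2e_2^\top$, but fails at the midpoint.

For positive definite $C,K$ of order $N-1$, define
\[
h(C,K,Q):=\langle I-T,C\rangle-\langle Q,K\rangle,\quad T:=(I+Q)^{-1},\qquad D(C,K):=\sup_{Q\succeq0}h(C,K,Q).
\]
Subscripts and primes on $T$ always match those on $Q$. The next lemma is a one-sided form of the variational formula for the Bures distance \cite{BJL}.

\begin{lemma}\label{lem:D}
Let $C,K\succ0$.
\begin{itemize}
\item[(a)] The supremum is attained at a unique $Q$. For every $Q'\succeq0$,
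\[
D(C,K)\geq h(C,K,Q')+\lambda_{\min}(C)\,\|T-T'\|_\tF^2 .
\]
\item[(b)] $D$ is jointly convex and differentiable, with gradient $(I-T,-Q)$. It is nonincreasing in $K$, and $0\leq D(K+S,K)\leq\tr S$ for $S\succeq0$.
\item[(c)] If $G(u)=C$ and $G(w)=K$, then
\begin{align}
D(C,K)&=\min_{\|W\|_2\leq1,\ b}\|Ww+b\Bone^\top-u\|_\tF^2\label{primal}\\
&=\min_{Z,\,C'}\Big\{\tr(C+C'-2Z):\ \begin{bmatrix}C&Z\\Z^\top&C'\end{bmatrix}\succeq0,\ C'\preceq K\Big\}.\label{sdp}
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
We have $h(C,K,0)=0$ and $h(C,K,Q)\leq\tr C-\lambda_{\min}(K)\tr Q$. So maximizers exist, and they are bounded locally uniformly in $(C,K)$. Let $Q$ be one. Expanding the product shows that
\[
(T-T')(I+Q')(T-T')=T(Q'-Q)T-T+T'.
\]
Consequently,
\[
h(C,K,Q')-h(C,K,Q)=\langle Q'-Q,\,TCT-K\rangle-\langle(T-T')(I+Q')(T-T'),\,C\rangle .
\]
The last inner product is of second order in $Q'-Q$, and it is at least $\lambda_{\min}(C)\|T-T'\|_\tF^2$. First-order optimality gives $\langle Q'-Q,TCT-K\rangle\leq0$ for all $Q'\succeq0$. This proves (a). Taking $Q'=Q+S$ with $S\succeq0$, and then $Q'=0$ and $Q'=2Q$, also gives
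\begin{equation}\label{kkt}
TCT\preceq K,\qquad\langle Q,TCT\rangle=\langle Q,K\rangle .
\end{equation}

The function $D$ is a supremum of linear functions of $(C,K)$, so it is convex. The maximizer is unique and locally bounded, so Danskin's theorem gives differentiability and the gradient. The remaining assertions in (b) follow from $Q\succeq0$, $I-T\preceq Q$ and $I-T\preceq I$.

For (c), let $\bar u$ and $v$ be matrices of the same size with $\bar u^\top\bar u=C$ and $v^\top v\preceq K$. Completing the square gives
\[
\|v-\bar u\|_\tF^2=h(C,K,Q)+\langle Q,K-v^\top v\rangle+\|(v-\bar uT)(I+Q)^{1/2}\|_\tF^2\geq D(C,K).
\]
By \eqref{kkt}, $v=\bar uT$ is allowed and gives equality. Taking $\bar u=u\Pi$ and $v=Ww\Pi$, and using \eqref{douglas}, proves \eqref{primal}. The feasible block matrices in \eqref{sdp} are exactly the Gram matrices of such pairs $[\bar u\ \ v]$, and the objective is $\|v-\bar u\|_\tF^2$. This proves \eqref{sdp}.
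\end{proof}

\subsection{The Convex Program}
A neuron is described by its row $v\in\R^{1\times N}$ of pre-activations. It contributes the pair
\[
g(v):=\big(G(v),\,G(\sigma(v))\big).
\]
We consider two \emph{dictionaries} of rows. With $\tau=(L-1)^{-1/2}$, they are
\[
\Dall=\R^{1\times N},\qquad
\Dpair=\{v:\ v\geq0\text{ entrywise}\}\cup\{s(e_i-\tau e_j)^\top:\ s\geq0,\ i\neq j\}.
\]
The second is needed in Section \ref{sec:deep}. For either dictionary $\cD$, let $\cK_\cD$ be the set of finite sums of pairs $g(v)$ with $v\in\cD$.

\begin{lemma}\label{lem:cone}
The set $\cK_\cD$ is a closed convex cone. Each of its elements equals $(G(z),G(\sigma(z)))$ for a matrix $z$ with $N(N-1)$ rows, all in $\cD$.
\end{lemma}

\begin{proof}
Since $g(sv)=s^2g(v)$ for $s\geq0$, the set is a convex cone. It lies in a space of dimension $N(N-1)$, so the second assertion is Carath\'eodory's theorem for cones.

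Constant rows contribute zero, so $\cK_\cD$ is generated by the pairs $g(v)$ with $\tr G(v)=1$. These pairs form a compact set. For $\Dall$, write $v=\bar v+t\Bone^\top$ with $\bar v$ centered and of unit norm. The pair does not depend on $t$ for $t\geq1$, nor for $t\leq-1$, so $|t|\leq1$ suffices. For $\Dpair$, we obtain the pairs with $t=1$ and finitely many others. The convex hull of this compact set is compact and does not contain zero. Hence the cone it generates is closed.
\end{proof}

Let $F(z)$ be the minimum of $\cL_\delta$ over the weights and biases for fixed $z=(z_1,\dots,z_{L-1})$. Put
\[
C_l=G(z_l)+\delta^2I,\qquad K_l=G(\sigma(z_l))+\delta^2I\qquad(1\leq l<L),
\]
and $K_0=R^2G(X)+\delta^2I$, $C_L=G(Y)+\delta^2I$.

\begin{theorem}\label{thm:convex}
At every width,
\begin{equation}\label{Phi}
NF(z)=\Phi:=\sum_{l=1}^L\beta_l\,D(C_l,K_{l-1}),
\end{equation}
and $\Phi$ is convex and differentiable. Suppose $M\geq N^2$ and the rows of $z$ range over $\cD$. Then the pairs $(C_l,K_l)$, $1\leq l<L$, range independently over the closed convex set $\cK_\cD+(\delta^2I,\delta^2I)$. The minimum $F_\cD^*$ of $F$ is attained and is the same for all $M\geq N^2$. Moreover,
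\[
F^*_{\Dall}\leq\cL_L^* .
\]
\end{theorem}

\begin{proof}
Each pair $(W_l,b_l)$ occurs in one term of \eqref{PSM}. So \eqref{Phi} and the properties of $\Phi$ follow from Lemma \ref{lem:D}. Since $M-N\geq N(N-1)$, Lemma \ref{lem:cone} identifies the range.

With optimal weights, $\|a_l\Pi\|_\tF\leq\|A_l\Pi\|_\tF+\|r_l\|_\tF$. Also $\|A_1\Pi\|_\tF\leq\sqrt N(R+\delta)$. Together with \eqref{residuals} and \eqref{tracesigma}, these give
\begin{equation}\label{trace}
\tr K_l\leq\tr C_l\leq N\big(R+\delta+\sqrt{\kappa F(z)}\big)^2\qquad(1\leq l<L).
\end{equation}
Thus the feasible sublevel sets of $\Phi$ are compact, and the minimum is attained.

Finally, let $\phi(x)=\psi(Rx)$ with $\psi$ contractive, of depth $L$ and any width. Take $z_l$ to be its pre-activations on the data. Use the weights $\diag(W_l,I)$ and pad the biases with zeros. Then $\cL_\delta=\cL(\phi)$. By Lemma \ref{lem:cone}, the same Gram matrices occur at width $N^2$. Hence $F^*_{\Dall}\leq\cL(\phi)$.
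\end{proof}

\subsection{Layerwise Minimizers}
The $l$-th \emph{layer problem}, $1\leq l<L$, minimizes $\cL_\delta$ over $z_l$ and the adjacent variables $W_l,b_l,W_{l+1},b_{l+1}$, subject to the constraints of \eqref{PSM}. It is a penalized problem with one hidden layer, with inputs $A_l$ and targets $a_{l+1}$. A point that solves all $L-1$ layer problems is a \emph{layerwise minimizer}.

\begin{theorem}\label{thm:landscape}
Let $\delta>0$, and let the rows of $z$ be unrestricted.
\begin{itemize}
\item[(a)] If $M\geq N^2$, every layerwise minimizer of \eqref{PSM} is a global minimizer.
\item[(b)] At any width $M>N$, suppose $z$ is a local minimizer of $F$ and each $z_l$ has a zero row. Then $F(z)=F^*_{\Dall}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Q_l$ be the maximizer for $(C_l,K_{l-1})$. The derivative of $\Phi$ in the $l$-th pair is the linear functional
\begin{equation}\label{ell}
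\ell_l(C,K)=\beta_l\langle I-T_l,C\rangle-\beta_{l+1}\langle Q_{l+1},K\rangle .
\end{equation}
Mark a minimizer of the convex program by stars. Convexity gives
\begin{equation}\label{convexity}
\Phi^*\geq\Phi+\sum_{l=1}^{L-1}\ell_l(C_l^*-C_l,\,K_l^*-K_l).
\end{equation}
It suffices to show that each summand is nonnegative.

In case (a), all weights are optimal for $z$, so $\cL_\delta=F(z)$. Each pair $(C_l,K_l)$ minimizes $\Phi$ over a convex set that contains $(C_l^*,K_l^*)$. First-order optimality gives the claim.

In case (b), multiplying a row $v$ of $z_l$ by $\sqrt{1+t}$ adds $t\,g(v)$ to the pair. Small $t$ of both signs are allowed, so $\ell_l(g(v))=0$. Replacing the zero row by $\sqrt t\,w$ with small $t>0$ shows that $\ell_l(g(w))\geq0$ for every row $w$. The argument of $\ell_l$ in \eqref{convexity} is a sum of pairs $g(w)$ minus the sum of the current pairs $g(v)$. The claim follows.
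\end{proof}

Part (a) fails for the original problem \eqref{LS} at every width. Take $L\geq3$, $W_1=0$, $W_L=0$, and $b_L$ equal to the mean label. Any change of two consecutive affine layers leaves the network constant. So this point is optimal for every such change, even when a nonconstant network does better.

\subsection{Implementation}
Algorithm \ref{alg} visits the layers from the output to the input, in the same order as \cite{LGN}. The layer problems have solutions, by \eqref{trace} and Lemma \ref{lem:cone}. After each sweep, all weights are optimal for the current $z$, so $\cL_\delta=F(z)$.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{data $X,Y$; dictionary $\cD$; initial $z^0$ with rows in $\cD$; number of sweeps $k\geq1$}
\KwOut{an admissible network of depth $L$ and width $M$}
\For{$t=1,\dots,k$}{
\For{$l=L-1,\dots,1$}{
Solve the $l$-th layer problem exactly, with the rows of $z_l$ restricted to $\cD$\;}}
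\Return the associated network $\phi$
\caption{Layerwise minimization of \eqref{PSM}}\label{alg}
\end{algorithm}

The next proof follows the usual pattern for block descent \cite{BT}: it bounds the optimality gap by the decrease in one sweep. Lemma \ref{lem:D}(a) takes the place of a Lipschitz bound on the gradient.

\begin{theorem}\label{thm:rate}
Let $M\geq N^2$, $\delta>0$ and $\cD\in\{\Dall,\Dpair\}$. For any $z^0$ with rows in $\cD$, put $B=R+\delta+\sqrt{\kappa F(z^0)}$. After $k$ sweeps of Algorithm \ref{alg},
\[
F(z^k)-F_\cD^*\leq\frac{4N\bar\beta B^4}{\delta^2\,(k+1)} .
\]
\end{theorem}

\begin{proof}
Consider one sweep. Unmarked quantities refer to its start, a plus sign to its end, and a star to a global minimizer. Set $K_0^+=K_0$ and $C_L^+=C_L$. Let $Q_l'$ be the maximizer for $(C_l^+,K_{l-1})$, and let $Q_l^+$ be the maximizer for $(C_l^+,K_{l-1}^+)$. Note that $Q_1'=Q_1^+$.

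The update of layer $l$ minimizes $\beta_lD(C,K_{l-1})+\beta_{l+1}D(C_{l+1}^+,K)$ over the convex set of feasible pairs. Hence every feasible pair $(C,K)$ satisfies
\begin{equation}\label{opt}
\beta_l\langle I-T_l',\,C-C_l^+\rangle-\beta_{l+1}\langle Q_{l+1}^+,\,K-K_l^+\rangle\geq0 .
\end{equation}

We first bound the decrease. The definition of $D$ and Lemma \ref{lem:D}(a) give
\begin{align*}
D(C_l,K_{l-1})&\geq h(C_l,K_{l-1},Q_l')=D(C_l^+,K_{l-1})+\langle I-T_l',\,C_l-C_l^+\rangle,\\
D(C_{l+1}^+,K_l)&\geq h(C_{l+1}^+,K_l,Q_{l+1}^+)+\delta^2\|T_{l+1}^+-T_{l+1}'\|_\tF^2\\
&=D(C_{l+1}^+,K_l^+)-\langle Q_{l+1}^+,\,K_l-K_l^+\rangle+\delta^2\|T_{l+1}^+-T_{l+1}'\|_\tF^2 .
\end{align*}
Multiply these by $\beta_l$ and $\beta_{l+1}$, add them, and apply \eqref{opt} with $(C,K)=(C_l,K_l)$. The update of layer $l$ therefore lowers $\Phi$ by at least $\delta^2\beta_{l+1}\|T_{l+1}^+-T_{l+1}'\|_\tF^2$. Summing over the sweep gives
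\begin{equation}\label{decrease}
\Phi-\Phi^+\geq\delta^2\sum_{l=2}^L\beta_l\|T_l^+-T_l'\|_\tF^2 .
\end{equation}

Next we bound the gap. Apply \eqref{convexity} at the end of the sweep, and apply \eqref{opt} with $(C,K)=(C_l^*,K_l^*)$. The two linear functionals differ only in that $T_l^+$ replaces $T_l'$. Thus
\[
\Phi^+-\Phi^*\leq\sum_{l=2}^{L-1}\beta_l\langle T_l^+-T_l',\,C_l^*-C_l^+\rangle .
\]
Both points have loss at most $F(z^0)$. By \eqref{trace}, the matrices $C_l^*$ and $C_l^+$ are positive definite with trace at most $NB^2$. So $\|C_l^*-C_l^+\|_\tF^2\leq2N^2B^4$. The Cauchy--Schwarz inequality and \eqref{decrease} now give
\[
(\Phi^+-\Phi^*)^2\leq2N^2B^4\bar\beta\,\delta^{-2}\,(\Phi-\Phi^+).
\]

Put $\gamma_k=F(z^k)-F_\cD^*$ and $c=4N\bar\beta B^4/\delta^2$. The last inequality says that $\gamma_k\geq\gamma_{k+1}+2\gamma_{k+1}^2/c$. Since $\kappa,\bar\beta\geq1$ and $B\geq\delta$, we have $\gamma_0\leq B^2\leq c$. If $\gamma_{k+1}>c/(k+2)$, then
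\[
\gamma_k>\frac c{k+2}+\frac{2c}{(k+2)^2}\geq\frac c{k+1}.
\]
Induction yields $\gamma_k\leq c/(k+1)$.
\end{proof}

To return to the original loss, fix $\epsilon\in(0,1]$ and choose
\begin{equation}\label{parameters}
\delta=\epsilon,\qquad\beta_1=1/\epsilon,\qquad\beta_l=L/\epsilon\quad(1<l<L),\qquad\beta_L=1 .
\end{equation}
Then $\sqrt\kappa\leq1+\epsilon$ and $\bar\beta\leq L^2/\epsilon$.

\begin{corollary}\label{cor:true}
Let $M\geq N^2$, and use \eqref{parameters} and $\cD=\Dall$. From any initial point, after $k\geq4NL^2B^4\epsilon^{-5}$ sweeps, Algorithm \ref{alg} returns an admissible network with
\[
\sqrt{\cL(\phi)}\leq\sqrt{\cL_L^*}+4\epsilon .
\]
For $z^0=0$, one has $B\leq R+3$.
\end{corollary}

\begin{proof}
Theorems \ref{thm:convex} and \ref{thm:rate} give $F(z^k)\leq\cL_L^*+\epsilon^2$. By Theorem \ref{thm:consistent},
$\sqrt{\cL(\phi)}\leq(1+\epsilon)(\sqrt{\cL_L^*}+\epsilon)+\epsilon$.
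Now use $\cL_L^*\leq1$. For $z^0=0$, the weights $\diag(0,I)$ and zero biases show that $F(z^0)\leq1$.
\end{proof}

The same weights give $F(z^0)\leq\bar\beta M$ whenever the entries of $z^0$ lie in $[-1,1]$, as in the random initialization of \cite{LGN}. The number of sweeps is then polynomial in $N$, $M$, $L$, $R$ and $1/\epsilon$.

\section{Very Deep Networks}\label{sec:deep}

With $\Dall$, a layer problem is convex in the Gram matrices, but its feasible cone involves all $2^N$ activation patterns of a neuron. Corollary \ref{cor:true} thus bounds the number of shallow problems and says nothing about their cost. This section shows that $\Dpair$ suffices at large depth.

\subsection{Approximation of Lipschitz Maps}
Let $\hat Y$ satisfy the constraints in \eqref{Lip}. We interpolate linearly between the squared distances of $RX$ and those of $\hat Y$, as in the leapfrog lemma of \cite{BC}. Adding a small multiple of the identity to the Gram matrix allows each step to be carried out by a ReLU layer. Put
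\[
H=L-1,\qquad\tau=H^{-1/2},\qquad\eta=4NR^2\tau,
\]
and, for $0\leq l\leq H$,
\[
\Gamma_l=\Big(1-\frac lH\Big)R^2G(X)+\frac lH\,G(\hat Y)+\eta\Big(\frac54-\frac l{4H}\Big)I\ \succeq\ \eta I .
\]

\begin{lemma}\label{lem:path}
There are matrices $z_1,\dots,z_H$ with
\[
G(z_l)=\Gamma_{l-1},\qquad G(\sigma(z_l))\succeq\Gamma_l .
\]
They can be chosen with $2N-1$ rows. Alternatively, they can be chosen with $N(N-1)$ rows, all in $\Dpair$.
\end{lemma}

\begin{proof}
Define $\Delta_{ij}=R^2\|x_i-x_j\|^2-\|\hat y_i-\hat y_j\|^2$. This matrix is symmetric and nonnegative, and its diagonal is zero. Its row sums, and hence its spectral norm, are at most $4NR^2=\eta/\tau$. Expanding the squared distances gives $\Pi^\top\Delta\Pi=2G(\hat Y)-2R^2G(X)$. Therefore
\begin{equation}\label{step}
\Gamma_l-\Gamma_{l-1}=\Pi^\top\Big(\frac{\Delta}{2H}-\frac\eta{4H}I\Big)\Pi .
\end{equation}
We construct, in two ways, a matrix $p$ with $N$ columns such that
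\begin{equation}\label{p}
p^\top p\preceq\eta I,\qquad\sigma(p)^\top\sigma(p)-p^\top p\succeq\frac\Delta{2H}-\frac\eta{4H}I .
\end{equation}

For the first assertion, take $p=\frac\tau{2\sqrt\eta}(\Delta-\eta I)$. Then $\|p\|_2\leq\frac12(1+\tau)\sqrt\eta\leq\sqrt\eta$. The activation removes exactly the diagonal, so $\sigma(p)=\frac\tau{2\sqrt\eta}\Delta$. The second relation in \eqref{p} holds with equality.

For the second assertion, let $p$ have the rows $\frac12\sqrt{\tau\Delta_{ij}}\,(e_i-\tau e_j)^\top$, one for each ordered pair $i\neq j$. With $E=\diag(\Delta\Bone)$,
\[
p^\top p=\frac\tau4\big((1+\tau^2)E-2\tau\Delta\big),\qquad\sigma(p)^\top\sigma(p)=\frac\tau4E .
\]
Since $\tau E\preceq\eta I$, we get $\|p^\top p\|_2\leq\frac14(1+\tau)^2\eta\leq\eta$. The difference of the two matrices is $\frac\Delta{2H}-\frac{\tau E}{4H}$, so \eqref{p} holds again.

In both cases $\Gamma_{l-1}-G(p)\succeq0$. Let $s_l$ be the matrix $(\Gamma_{l-1}-G(p))^{1/2}\Pi^\top$ with a constant added to make all entries nonnegative. Set
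\[
z_l=\begin{bmatrix}p\\s_l\end{bmatrix}.
\]
Then $G(z_l)=\Gamma_{l-1}$. Since $\sigma(s_l)=s_l$, relations \eqref{step} and \eqref{p} give
\[
G(\sigma(z_l))=\Gamma_{l-1}+G(\sigma(p))-G(p)\succeq\Gamma_l .
\]
The first construction has $2N-1$ rows. All rows of the second lie in $\Dpair$, and Lemma \ref{lem:cone} reduces their number to $N(N-1)$.
\end{proof}

\begin{theorem}\label{thm:approx}
Suppose $\|x_n\|\leq1$ for all $n$, and $\|\hat y_i-\hat y_j\|\leq R\|x_i-x_j\|$ for all $i,j$. For every $L\geq2$ there is an admissible network of depth $L$ and width $2N-1$ with
\[
\max_n\|\phi(x_n)-\hat y_n\|\leq\frac{R\sqrt{5N}}{(L-1)^{1/4}} .
\]
\end{theorem}

\begin{proof}
Let $w$ be $RX$ stacked on $\sqrt{5\eta/4}\,I$, so that $G(w)=\Gamma_0$. Take the first family of matrices $z_l$ in Lemma \ref{lem:path}, and note that $\Gamma_H\succeq G(\hat Y)$. By \eqref{douglas}, there are affine contractions that map $w$ to $z_1$, each $\sigma(z_l)$ with $l<H$ to $z_{l+1}$, and $\sigma(z_H)$ to $\hat Y$. They form a contractive network $\psi$ with $\psi(w)=\hat Y$. Put $\phi(x)=\psi(Rx,0)$. Removing the extra inputs changes each output by at most $\sqrt{5\eta/4}=R\sqrt{5N}\,H^{-1/4}$.
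\end{proof}

The construction is explicit. Applied to a solution of the convex problem \eqref{Lip}, it needs only matrix square roots and linear solves.

\begin{corollary}\label{cor:universal}
Let $\Omega\subset\R^d$ be compact, and let $f:\Omega\to\R^m$ be $1$-Lipschitz. For every $\epsilon>0$ there is a ReLU network with $\|W_l\|_2\leq1$ for all $l$ and $\sup_{x\in\Omega}\|\phi(x)-f(x)\|\leq\epsilon$.
\end{corollary}

\begin{proof}
Replacing $\phi(x)$ by $t\phi(x/t)$, $t>0$, only rescales the biases. So we may assume that $\Omega$ lies in the unit ball. Apply Theorem \ref{thm:approx} with $R=1$ and $\hat y_n=f(x_n)$ to a finite $\epsilon/3$-net of $\Omega$. Choose $L$ so large that the error on the net is at most $\epsilon/3$. Both $f$ and $\phi$ are $1$-Lipschitz, so the error on $\Omega$ is at most $\epsilon$.
\end{proof}

Sorting the pair $(t,0)$ computes $\sigma(t)$ in one of its outputs. Hence the corollary also holds for GroupSort networks with groups of size two, and it answers the question of \cite{Anil} mentioned in the introduction.

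Width alone cannot give this result. The next bound uses the firm nonexpansiveness of ReLU, whose consequences for deep networks are studied in \cite{CP}.

\begin{proposition}\label{prop:depth}
Every contractive ReLU network $\phi:\R\to\R$ of depth $L$, of any width, satisfies
\[
\max_{x\in\{-1,0,1\}}\big|\phi(x)-|x|\big|\geq\frac1{16(L-1)} .
\]
\end{proposition}

\begin{proof}
Let $u_l^\pm$ be the difference between the pre-activations of layer $l$ at the inputs $\pm1$ and $0$. Let $v_l^\pm$ be the corresponding difference after the activation. Each entry of $v_l^\pm$ lies between zero and the matching entry of $u_l^\pm$. Therefore $\|u_l^\pm-v_l^\pm\|^2\leq\|u_l^\pm\|^2-\|v_l^\pm\|^2$. Since $u_{l+1}^\pm=W_{l+1}v_l^\pm$ and $\|u_1^\pm\|\leq1$, summation gives
\[
\sum_{l=1}^H\|u_l^\pm-v_l^\pm\|^2\leq1-|u_L^\pm|^2 .
\]
Moreover $u_1^++u_1^-=0$, so
\[
|u_L^++u_L^-|\leq\sum_\pm\sum_{l=1}^H\|u_l^\pm-v_l^\pm\|\leq\sum_\pm\sqrt{H(1-|u_L^\pm|^2)} .
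\]
Let $\zeta$ be the maximal error. We may assume $\zeta\leq1/4$. Then $u_L^\pm\geq1-2\zeta\geq1/2$ and $1-|u_L^\pm|^2\leq4\zeta$. Thus $1\leq4\sqrt{H\zeta}$.
\end{proof}

\subsection{Implementation}
For $\Dpair$, the cone of a layer has the explicit description
\[
\cK_{\Dpair}=\Big\{(S,S)+\sum_{i\neq j}t_{ij}\,g\big((e_i-\tau e_j)^\top\big):\ S\succeq0,\ t_{ij}\geq0\Big\}.
\]
By \eqref{sdp}, each layer problem is therefore a semidefinite program. It has $O(N^2)$ scalar variables, nonnegativity constraints, and five matrix inequalities of order less than $2N$. The rows of $z_l$ are recovered by factoring $S$, shifting, and applying Carath\'eodory's reduction. The dictionary does not depend on the data.

\begin{theorem}\label{thm:sdp}
Let $\epsilon\in(0,1]$, $M\geq N^2$ and $L\geq1+25N^2R^4\epsilon^{-6}$. Run Algorithm \ref{alg} with the parameters \eqref{parameters} and $\cD=\Dpair$, from any $z^0$ with rows in $\Dpair$. After $k\geq4NL^2B^4\epsilon^{-5}$ sweeps, each consisting of $L-1$ exactly solved semidefinite programs, it returns an admissible network with
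\[
\sqrt{\cL(\phi)}\leq\sqrt{\Llip}+5\epsilon .
\]
Here $B$ is as in Theorem \ref{thm:rate}, and $B\leq R+3$ for $z^0=0$.
\end{theorem}

\begin{proof}
Let $\hat Y$ solve \eqref{Lip}, and take the matrices $z_l$ of Lemma \ref{lem:path} with rows in $\Dpair$. We bound the terms of \eqref{Phi} using Lemma \ref{lem:D}.
\begin{itemize}
\item Since $C_1=K_0+\frac54\eta I$, we have $D(C_1,K_0)\leq\frac54\eta N$.
\item For $1<l<L$ we have $K_{l-1}\succeq C_l$, so $D(C_l,K_{l-1})=0$.
\item Since $K_{L-1}\succeq G(\hat Y)+\delta^2I$, monotonicity and \eqref{primal} with $W=I$ give $D(C_L,K_{L-1})\leq\|\hat Y-Y\|_\tF^2$.
\end{itemize}
It follows that
\[
F^*_{\Dpair}\leq\Llip+\frac{5NR^2}{\epsilon\sqrt{L-1}}\leq\Llip+\epsilon^2 .
\]
Theorem \ref{thm:rate} gives $F(z^k)\leq\Llip+2\epsilon^2$. By Theorem \ref{thm:consistent} and $\Llip\leq1$,
\[
\sqrt{\cL(\phi)}\leq(1+\epsilon)\big(\sqrt{\Llip}+\sqrt2\,\epsilon\big)+\epsilon\leq\sqrt{\Llip}+5\epsilon .\qedhere
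\]
\end{proof}

The returned network is $R$-Lipschitz, which bounds the height of any spike between training points. Its root mean squared error is within $5\epsilon$ of that of the best admissible network of any width and any depth.

\section{Conclusion}\label{sec:conclusion}
Self-adaptive weights were introduced in \cite{LGN} to make a layer-separated loss consistent with the original loss. With spectral norms and pinned rows, they also connect layerwise optimality to global optimality. At width $N^2$, the model is a convex program in the Gram matrices, and exact layerwise minimization converges to its minimum value from every initial point. At sufficiently large polynomial depth, semidefinite layer problems suffice to approach the best Lipschitz fit.

The widths and depths in these theorems are far larger than those used in practice, and no numerical experiments are reported. It remains open how far they can be reduced, and whether the pinned rows are needed. It is also open whether inexpensive inexact updates keep the global guarantee, and whether the results extend to the derivative variables of physics-informed networks.

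\end{document}
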